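# An Exponential Separation Between Lex-Leader Symmetry Breaking Before and After Efficient Translation to CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominance proof system of Bogaerts, Gocht, McCreesh and Nordström can certify symmetry breaking on a pseudo-Boolean formula before it is translated to conjunctive normal form (CNF). We show that this can be exponentially more powerful than breaking symmetries afterwards. Call an encoding of a cardinality constraint *efficient* if it has polynomial size and resolution rejects every violating total assignment in polynomial size. We construct formulas of size polynomial in $n$, consisting of clauses and one cardinality constraint, for which the following holds under every efficient encoding of that constraint. Lex-leader clauses for $n-1$ symmetries of the original formula give polynomial-size resolution refutations. Lex-leader clauses for all syntactic symmetries of the CNF formula, under any variable order, leave a formula that needs size $2^{n^{\Omega(1)}}$ in resolution and bounded-depth Frege. We also determine, up to quasi-polynomial cost, which permutation groups an encoding of a majority constraint can retain. The best efficient encodings retain $2^{\Theta(n\log\log n)}$ of the $n!$ symmetries.

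## 1. Introduction

Consider the constraint $x_1+x_2+x_3+x_4\le 2$, which is invariant under all 24 permutations of its variables. A SAT solver needs it written as clauses. We could count from left to right, but this singles out an order on the variables. We could count within two pairs and add the results, which keeps the 8 permutations that respect the pairing. Forbidding every triple keeps all 24, but does not scale to "at most $k$ of $n$". Finally, we could require each true variable to occupy its own slot out of $k$. This encoding is small and fully symmetric, but a solver must now prove the pigeonhole principle to notice that $k+1$ variables are true.

The choice matters because tools such as *BreakID* (Devriendt et al., 2016) look for symmetries in the CNF formula and break them with lex-leader constraints (Crawford et al., 1996). Bogaerts et al. (2023) showed how to certify such constraints using their dominance rule, and implemented this for CNF input. They also remarked, without pursuing it, that their method could break the symmetries of a pseudo-Boolean (PB) formula before translation, even if the encoding destroys them. This raises the question of how far the implemented approach can be pushed. Could a well-designed encoding keep enough symmetry to make the pseudo-Boolean route unnecessary?

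### 1.1 Our Contribution

We show that the answer is no for encodings that a resolution-based solver can evaluate. The *cost* of an encoding is the larger of its size and the size of the resolution refutations needed to reject violating total assignments. Sequential counters (Sinz, 2005), totalizers (Bailleux & Boufkhad, 2003), and all other polynomial-size encodings that reject such assignments by unit propagation have polynomial cost.

Our main result, Theorem 9, concerns a PB formula of size polynomial in $n$ with a single non-clausal constraint. Suppose that this constraint is replaced by any encoding of cost $S\le 2^{n^\delta}$, for a small constant $\delta>0$.

- If $n-1$ symmetries are broken before translation, there is a resolution refutation of size $n^{O(1)}S$.
- If lex-leader clauses are added after translation, then every resolution or depth-$d$ Frege refutation has size at least $2^{n^\delta}$, where $\delta$ depends on $d$. This holds even if all syntactic symmetries are broken, including those that move auxiliary variables, and for every variable order.

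Such a gap is unsurprising for a particular encoding that has no symmetries. The difficulty is that an encoding may keep exponentially many symmetries and introduce new ones, and that the variable order may be tailored to it.

We therefore first determine which groups can survive translation (Theorem 6). For $n/4\le k\le 3n/4$, a group can be retained at quasi-polynomial cost if and only if every alternating group involved in it has polylogarithmic degree. At polynomial cost, the largest group that can be retained has order $2^{\Theta(n\log\log n)}$ (Corollary 8).

After preliminaries in Section 2, we prove the characterisation in Section 3 and the separation in Section 4. Section 5 discusses the limits of these results.

### 1.2 Relation to Earlier Work

Kołodziejczyk and Thapen (2024) showed that the dominance system with linear orders is equivalent to the quantified system $G_1$, which is evidence that it is stronger than extended resolution. Anders et al. (2025) made its certificates cheaper by allowing auxiliary variables in orders, and Anders, Brenner and Rattan (2024) studied the complexity of computing symmetry breaking predicates. Our bounds are unconditional, and concern the search that remains after symmetries have been broken.

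The closest precedent for Theorem 6 is that majority has no polynomial-size, fully symmetric circuits over AND, OR and NOT (Denenberg et al., 1986; Anderson & Dawar, 2017). Bessiere et al. (2009) connected unit propagation in encodings to circuits. These results do not apply to resolution refutations, which need not respect any symmetry, and they do not classify subgroups.

We borrow several tools. Small supports are familiar from symmetric linear programs (Yannakakis, 1991) and symmetric circuits (Dawar & Wilsenach, 2021). The group-theoretic facts that we use are listed in Section 2. Our formula uses pointers as in the lifting technique of Raz and McKenzie (1999), and padding to remove unwanted symmetries as in lower bounds for the symmetry rule (Urquhart, 1999; Szeider, 2005).

## 2. Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We view clauses as sets of literals and formulas as sets of constraints, and write $F{\restriction}_\rho$ for $F$ restricted by the partial assignment $\rho$. The size of a formula or proof is its number of symbols, so unused axioms do not contribute to the size of a proof.

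A *symmetry* of $F$ is a permutation $\sigma$ of the literals that commutes with negation and maps $F$ onto itself. Fix a linear order $\prec$ on the variables, and let $w_1\prec\dots\prec w_r$ be those moved by $\sigma$. The *lex-leader clauses* for $\sigma$, in the form certified by Bogaerts et al. (2023), use fresh variables $y_j$ and are

$$y_0,\qquad \bar y_{j-1}\vee\bar w_j\vee\sigma(w_j)\quad(1\le j\le r),\tag{1a}$$

$$y_j\vee\bar y_{j-1}\vee\bar w_j,\qquad y_j\vee\bar y_{j-1}\vee\sigma(w_j)\quad(1\le j<r),\tag{1b}$$

$$\bar y_j\vee y_{j-1},\qquad \bar y_j\vee w_j\vee\overline{\sigma(w_j)}\quad(1\le j<r).\tag{1c}$$

Suppose that an assignment $\gamma$ is lexicographically at most $\gamma\circ\sigma$. We satisfy these clauses by making $y_j$ true precisely when $\gamma$ and $\gamma\circ\sigma$ agree on $w_1,\dots,w_j$. Note that this only needs the values of $w_j$ and $\sigma(w_j)$ up to and including the first disagreement, or for all $j$ if there is none.

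**Definition 1.** An *encoding* of $x_1+\dots+x_n\le k$, where $k<n$, is a CNF formula $E$ over the *inputs* $x_i$ and any auxiliary variables, such that for each total assignment $\alpha$ to the inputs, $E{\restriction}_\alpha$ is satisfiable if and only if $\alpha$ satisfies the constraint. Its *cost* is the least $S$ such that $E$ has size at most $S$ and every unsatisfiable $E{\restriction}_\alpha$ has a resolution refutation of size at most $S$. The *retained group* $G(E)\le\mathrm{Sym}(n)$ consists of the permutations of the inputs that extend to symmetries of $E$.

Bounded-depth Frege simulates resolution. It is closed under restrictions, and substituting DNF formulas for variables increases depth by a constant and size polynomially. The formula $\mathit{PHP}_m$ has a variable $p_e$ for each edge $e$ between $m+1$ pigeons and $m$ holes. Its clauses say that every pigeon and every hole lies on exactly one true edge.

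**Fact 2** (Pitassi et al., 1993; Krajíček et al., 1995). *For every $d$ there is an $\varepsilon>0$ such that, for large $m$, depth-$d$ Frege refutations of $\mathit{PHP}_m$ have size at least $2^{m^\varepsilon}$.*

We write $\mathrm{Alt}(W)$ for the alternating group on a set $W$, and $\mathrm{Alt}(t)$ when $W=[t]$. The *thickness* of a group is the largest $t$ such that some subgroup has $\mathrm{Alt}(t)$ as a quotient. Passing to a subgroup or a quotient cannot increase thickness. The stabiliser of $v$ in $\Delta$ is denoted $\Delta_v$.

**Fact 3** (Jordan–Liebeck; Dixon & Mortimer, 1996, Theorem 5.2A). *Let $t>9$ and $s\le t/4$. If $K\le\mathrm{Alt}(t)$ has index less than $\binom ts$, then $K$ preserves a set $T$ of fewer than $s$ points and contains $\mathrm{Alt}([t]\setminus T)$.*

**Fact 4** (Babai, 2016, Theorem 1.3.1). *Let $\Delta$ be a permutation group on $\Omega$, and let $\varphi:\Delta\to\mathrm{Alt}(t)$ be onto, where $t>\max\{8,2+\log|\Omega|\}$. Then the pointwise stabiliser of $\{v:\varphi(\Delta_v)=\mathrm{Alt}(t)\}$ is still mapped onto $\mathrm{Alt}(t)$.*

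**Fact 5** (Maróti, 2002, Theorem 1.1 and Corollary 1.5).

*(a) A primitive group $P$ of degree $r$ has order at most $r^{1+\log r}$, or is one of $M_{11},M_{12},M_{23},M_{24}$ in its 4-transitive action, or satisfies $\mathrm{Alt}(a)^b\le P\le\mathrm{Sym}(a)\wr\mathrm{Sym}(b)$ with $r=\binom a{a'}^b$ for some $1\le a'<a$.*

*(b) A permutation group of degree $n$ with no alternating composition factor of degree above $t\ge4$ has order at most $(t!)^{(n-1)/(t-1)}\le t^{n-1}$.*

In the last case of (a) we have $a^b\le r$, and the four Mathieu groups have order at most $r^7$. Hence a primitive group $P$ of degree $r$ and thickness at most $t$, where $t\ge4$, satisfies

$$|P|\le r^{\,t+\log r}.\tag{2}$$

Such groups arise as follows. Take a maximal chain of $G$-invariant partitions of an orbit of $G$, from the one-block partition down to singletons. Then the stabiliser of a block acts primitively on its sub-blocks in the next partition.

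## 3. Symmetries That Survive Translation to CNF

**Theorem 6.** *Let $n\ge4$ and $n/4\le k\le3n/4$, and consider encodings of $x_1+\dots+x_n\le k$.*

*(a) There is an absolute constant $c$ such that if $E$ has cost $S$, then $G(E)$ has thickness at most $(\log S)^c$. This remains true, with $c$ depending on $d$, if cost is measured using depth-$d$ Frege refutations.*

*(b) If $G\le\mathrm{Sym}(n)$ has thickness at most $t$, where $t\ge4$, then some encoding $E$ of cost $n^{O(t+\log n)}$ has $G\le G(E)$.*

The idea behind (a) is to take a solution of $E$ with exactly $k$ true inputs and move it by symmetries along a supposed bijection from $m+1$ pigeons to $m$ holes. The result has too many true inputs, yet satisfies every clause that we inspect.

One obstacle is that $G(E)$ need not act on the auxiliary variables. A permutation of the inputs can have many extensions, and there may be no way of choosing them that respects composition. We avoid this by giving every elementary swap its own scratch space.

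### 3.1 Local Symmetries

**Lemma 7.** *Let $\Delta$ be a permutation group on $\Omega$, where $|\Omega|\le2^s$ and $s\ge4$. Let $\varphi:\Delta\to\mathrm{Alt}(t)$ be onto, where $t\ge4s$. Then each $v\in\Omega$ has a* support *$T(v)\subseteq[t]$ of size less than $s$, depending only on $\Delta_v$, such that:*

1. *$T(gv)=\varphi(g)T(v)$ for all $g\in\Delta$.*
2. *If $W\subseteq[t]$ and $|W|\ge2s+2$, then each element of $\mathrm{Alt}(W)$ has a preimage in $\Delta$ that fixes every $v$ with $T(v)\cap W=\emptyset$.*

*Proof.* The group $\varphi(\Delta_v)$ has index at most $2^s<\binom ts$. Let $T(v)$ be the set given by Fact 3. It is the complement of the unique orbit of $\varphi(\Delta_v)$ with more than $t/2$ points, which gives item 1.

For item 2, apply Fact 4 to $\varphi^{-1}(\mathrm{Alt}(W))\to\mathrm{Alt}(W)$. If $T(v)$ is disjoint from $W$, then the stabiliser of $v$ in this subgroup maps onto $\mathrm{Alt}(W)$. ∎

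### 3.2 Finding the Pigeonhole Principle in an Encoding

*Proof of Theorem 6(a).* Let $\Omega$ be the set of literals and clauses of $E$, and let $s=\lceil\log 3S\rceil$, so that $|\Omega|\le2^s$. Suppose that $K\le G(E)$ has $\mathrm{Alt}(t)$ as a quotient. Let $\Delta$ be the group of all symmetries of $E$ that act on the inputs as elements of $K$, and let $\varphi:\Delta\to\mathrm{Alt}(t)$ be the resulting map.

Put $m=\lfloor\sqrt{t/17}/s\rfloor$. It suffices to prove $m\le s^{O(1)}$, so we may assume that $m$ is large. Take supports as in Lemma 7.

*Choosing pigeons and holes.* Some input has non-empty support. Otherwise, by Fact 4, the pointwise stabiliser of the inputs would map onto $\mathrm{Alt}(t)$, although it lies in the kernel of $\varphi$. Let $T_0$ be such a support with one point removed. For $i\notin T_0$, let $X_i$ be the set of inputs with support $T_0\cup\{i\}$. These sets are disjoint, and by item 1 of Lemma 7 they all have the same size $\xi\ge1$.

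Inside $[t]\setminus T_0$ we choose, pairwise disjoint, a set $A$ of $m+1$ pigeons, a set $B$ of $m$ holes, and a *scratch set* of $2s$ points for each edge $e\in A\times B$. Their union $R$ has size at most $4sm^2$. Call an input *touched* if its support meets $R$. For a random choice, the expected number of touched inputs is at most $ns|R|/(t-s)\le n/4$. Fix a choice with at most $n/4$ touched inputs.

We now define two assignments $\alpha$ and $\beta$ to the inputs. Among the touched inputs, $\beta$ makes true exactly those in $\bigcup_{b\in B}X_b$, and $\alpha$ makes true exactly those in $\bigcup_{a\in A}X_a$. On the untouched inputs they agree, and make exactly $k-\xi m$ of them true. This is possible since $\xi m\le n/4\le k\le3n/4$. Thus $\beta$ has $k$ true inputs and extends to a solution $\gamma$ of $E$, whereas $\alpha$ has $k+\xi$.

*Moving along a matching.* For $e=(a,b)$, let $W_e$ consist of $a$, $b$ and the scratch set of $e$. By Lemma 7 there is a $g_e\in\Delta$ such that $\varphi(g_e)$ swaps $a$ with $b$, swaps two scratch points of $e$, and does nothing else, and such that $g_e$ fixes every $v$ whose support avoids $W_e$. For a matching $\mu\subseteq A\times B$, let $g_\mu$ be the product of the $g_e$ for $e\in\mu$, taken in a fixed order of all edges.

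For $v\in\Omega$, let $Q(v)$ consist of the pigeons and holes in $T(v)$, together with the pigeon of each edge whose scratch set meets $T(v)$. Then $|Q(v)|<s$. We claim that if $\mu\subseteq\mu'$ are matchings and $\mu$ covers $Q(v)$, then

$$g_{\mu'}v=g_\mu v\qquad\text{and}\qquad g_{\mu'}^{-1}v=g_\mu^{-1}v.\tag{3}$$

Indeed, an edge $e\in\mu'\setminus\mu$ has no endpoint in $Q(v)$, so $W_e$ avoids $T(v)$. The sets $W_f$ for $f\in\mu'$ are disjoint, so every $\varphi(g_f)$ preserves $W_e$. Hence the support of every intermediate image of $v$ avoids $W_e$, and the factor $g_e^{\pm1}$ can be dropped.

Next, for every input $x$ and every matching $\mu$ covering $Q(x)$,

$$\gamma(g_\mu x)=\alpha(x).\tag{4}$$

If $x\in X_a$ for a pigeon $a$, then $g_\mu x$ lies in $X_b$ for the hole $b$ matched to $a$, and both sides are 1. If $x\in X_b$ for a hole $b$, both sides are 0 for the analogous reason. The other touched inputs are permuted among themselves and are false under both assignments. The untouched inputs are fixed.

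*The reduction.* Write $p_\mu=\bigwedge_{e\in\mu}p_e$. In a refutation of $E{\restriction}_\alpha$ of size at most $S$, replace each auxiliary variable $w$ by

$$\Phi_w=\bigvee\{\,p_\mu:\ \mu\text{ is a minimal matching covering }Q(w)\text{ and }\gamma(g_\mu w)=1\,\}.$$

This DNF formula has at most $(m+1)^s$ terms. It remains to derive the substituted axioms from $\mathit{PHP}_m$.

Let $C\in E$ be a clause that $\alpha$ does not satisfy. We perform a case analysis on the partners of at most $3s$ vertices, building a matching $\mu$ and discarding the cases that violate an axiom of $\mathit{PHP}_m$.

1. Cover $Q(C)$. By (3), this determines the clause $g_\mu C\in E$, which contains a literal $\ell'$ that is true under $\gamma$.
2. Cover $Q(\ell')$. This determines the literal $\ell=g_\mu^{-1}\ell'\in C$.
3. Cover $Q(\ell)$. We still have $\gamma(g_\mu\ell)=\gamma(\ell')=1$.

By (4), $\ell$ is not an input literal, since $\alpha$ does not satisfy $C$. If $\ell=w$, then $p_\mu$ contains a term of $\Phi_w$. If $\ell=\bar w$, then every term of $\Phi_w$ gives some vertex of $Q(w)$ a different partner than $\mu$ does, so $p_\mu$ and the axioms imply $\neg\Phi_w$. In both cases we obtain the substituted clause.

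The case analysis has constant depth and size $(m+1)^{O(s)}$. Since $S\le2^s$, we get a refutation of $\mathit{PHP}_m$ of depth $d+O(1)$ and size $(m+1)^{O(s)}$. Fact 2 gives $m^\varepsilon=O(s\log m)$, and hence $m\le s^{O(1)}$. ∎

### 3.3 Encodings That Retain a Given Group

*Proof of Theorem 6(b).* Suppose that $\mathcal F$ is a $G$-invariant family of non-empty subsets of $[n]$ that contains $[n]$ and all singletons. Suppose also that each member other than a singleton is a disjoint union of two members.

We build a totalizer over all these decompositions at once. Introduce variables $o_{Y,j}$ for $Y\in\mathcal F$ and $1\le j\le|Y|$, where $o_{\{i\},1}$ is $x_i$. Take the unit clause $\bar o_{[n],k+1}$ and the clauses

$$\bar o_{Y,i}\vee\bar o_{Y',j}\vee o_{Y\cup Y',\,i+j}$$

for all disjoint $Y,Y'\in\mathcal F$ with $Y\cup Y'\in\mathcal F$ and all $0\le i\le|Y|$, $0\le j\le|Y'|$ with $i+j\ge1$. Literals with index 0 are omitted.

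If at most $k$ inputs are true, we satisfy the formula by letting $o_{Y,j}$ say that at least $j$ inputs in $Y$ are true. Otherwise, unit propagation derives every true statement of this form and reaches a conflict. So this is an encoding of cost $(n|\mathcal F|)^{O(1)}$, and it retains $G$.

To construct $\mathcal F$, choose a maximal chain of invariant partitions for each orbit. From each partition except the last choose one block, with sub-blocks $B_1,\dots,B_r$, and include all $G$-images of the sets $B_1\cup\dots\cup B_j$ for $j\in[r]$. Also include all singletons and, for each $j$, the union of the first $j$ orbits.

Since $G$ is transitive on each partition, every block belongs to $\mathcal F$, and the required decompositions exist. By (2), each set $B_1\cup\dots\cup B_j$ has at most $n\cdot n^{t+\log n}$ images. Hence $|\mathcal F|\le n^{t+\log n+O(1)}$. ∎

**Corollary 8.** *For $n/4\le k\le3n/4$, every family of encodings of polynomial cost has $|G(E)|\le2^{O(n\log\log n)}$, and some such family has $|G(E)|\ge2^{\Omega(n\log\log n)}$.*

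*Proof.* The upper bound follows from Theorem 6(a) and Fact 5(b). For the lower bound, split the inputs into blocks of size $b=\lfloor\log n\rfloor$, with one smaller block if necessary. Let $\mathcal F$ contain all non-empty subsets of each block and, for each $j$, the union of the first $j$ blocks. The encoding above then has polynomial cost and retains at least $(b!)^{\lfloor n/b\rfloor}$ permutations. ∎

## 4. Symmetry Breaking Before and After Translation

### 4.1 The Formula

Let $k=\lfloor n/2\rfloor$, $h=n-k-1$ and $L=n^3+n$. Our formula describes a Boolean matrix $(z_{i,j})$ with rows $i\in[n]$ and columns $j=0,\dots,L+1$. Column 0 is the constant 1, and column $L+1$ consists of the inputs $z_{i,L+1}=x_i$.

For $1\le a<h$ and $j\in[L]$, a variable $u_{a,j}$ says that *pointer* $a$ selects column $j$. Pointer 0 always selects column 0, and pointer $h$ always selects column $L+1$. Thus all other $u_{a,j}$ are constants, which we simplify away. Finally, there are padding variables $\eta_r$, and we write $\langle a,j\rangle=(a-1)L+j$.

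Let $H_n$ consist of the following clauses, for all rows $i\ne i'$ and all columns $j\ne j'$:

$$\bar z_{i,j}\vee z_{i',j}\vee z_{i,j'}\vee\bar z_{i',j'}\qquad(j,j'\in[L+1]),\tag{5a}$$

$$u_{a,1}\vee\dots\vee u_{a,L}\qquad(1\le a<h),\tag{5b}$$

$$\bar u_{a-1,j}\vee\bar u_{a,j'}\vee\bar z_{i,j}\vee z_{i,j'}\vee\bar z_{i',j}\vee z_{i',j'}\qquad(a\in[h]),\tag{5c}$$

$$x_i\vee z_{i,j}\vee u_{a,j}\vee\eta_1\vee\dots\vee\eta_{\langle a,j\rangle}\qquad(1\le a<h,\ j\in[L]).\tag{5d}$$

The PB formula $F_n$ is $H_n$ together with $x_1+\dots+x_n\le k$. It has size $n^{O(1)}$, and every permutation of the rows is a symmetry of it.

Clauses (5a) say that any two rows are comparable coordinate by coordinate. Clauses (5c) say that at most one row drops from 1 to 0 between the columns selected by two consecutive pointers. A row with $x_i=0$ must drop somewhere, so there are at most $h$ such rows. Hence every solution of $H_n$ has at least $k+1$ true inputs, and $F_n$ is unsatisfiable. Clauses (5d) serve only to exclude unwanted symmetries.

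**Theorem 9.** *For every $d$ there is a $\delta>0$ such that the following holds for all large $n$. Let $E$ be an encoding of $x_1+\dots+x_n\le k$ of cost $S$, whose auxiliary variables do not occur in $H_n$, and let $\Psi=H_n\cup E$.*

*(a) For a suitable variable order, $\Psi$ together with the lex-leader clauses for the $n-1$ swaps of adjacent rows of $F_n$ has a resolution refutation of size $n^{O(1)}S$.*

*(b) Suppose that $S\le2^{n^\delta}$. Then for every order on the variables of $\Psi$, the formula $\Psi$ together with the lex-leader clauses for all symmetries of $\Psi$ requires resolution and depth-$d$ Frege refutations of size at least $2^{n^\delta}$.*

The clauses added in (a) can be certified from $F_n$ by the dominance rule as in Section 4.1 of Bogaerts et al. (2023), and Gocht et al. (2022) show how to certify standard choices of $E$. Part (b) also covers the compact and truncated lex-leader constraints of *BreakID*, since these are subsets of (1a)–(1c).

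### 4.2 Breaking Symmetries Before Translation

*Proof of Theorem 9(a).* Order the matrix variables row by row, and consider the clauses for the swap of rows $i$ and $i+1$. For $1\le j'<j\le L+1$, resolving (1b) with (5a) gives

$$\bar z_{i,j}\vee z_{i+1,j}\vee\bar y_{j'-1}\vee y_{j'}.$$

Resolving these clauses with each other and with (1a) yields

$$\bar z_{i,j}\vee z_{i+1,j}.\tag{6}$$

Thus every column is sorted.

We next derive $\bar u_{a,j}\vee z_{a+1,j}$ for all $j$, by induction on $a=0,\dots,h$. The case $a=0$ is trivial. Given the clauses for $a-1$, we use (6) to obtain $\bar u_{a-1,j}\vee z_{a+1,j}$. Then (5c) for rows $a$ and $a+1$, followed by (6), gives

$$\bar u_{a-1,j}\vee\bar u_{a,j'}\vee z_{a+1,j'}$$

for $j\ne j'$. For $j=j'$ we already have a subclause of this. Resolving with (5b) removes the first literal and completes the step. For $a=h$ we obtain the unit clause $x_{h+1}$.

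For $0\le b\le h$, the input assignment $0^b1^{n-b}$ violates the cardinality constraint. Its refutation lifts to a derivation from $E$, of size $O(nS)$, of a subclause of

$$x_1\vee\dots\vee x_b\vee\bar x_{b+1}\vee\dots\vee\bar x_n.$$

Using (6), we reduce this to a subclause of $x_b\vee\bar x_{b+1}$, or of $\bar x_1$ when $b=0$. Together these clauses contradict $x_{h+1}$. ∎

### 4.3 Hard Restrictions and Symmetries of the Translated Formula

From now on $n$ is large, $M=\lfloor n^{1/11}\rfloor$ and $m=M-1$.

A *threshold matrix* is specified by the following data:

- a labelling $\lambda:[n]\to[h+2]$ that takes each value in $[h+1]$ exactly once;
- a threshold $\theta_j\in[h+1]$ for each $j\in[L]$, together with $\theta_0=0$ and $\theta_{L+1}=h+1$;
- distinguished columns $f_1,\dots,f_h\in[L]$ with $\theta_{f_a}=a$.

The entry $z_{i,j}$ is 1 if and only if $\lambda(i)>\theta_j$. In particular, exactly $k$ inputs are true.

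Let $U$ be a set of $M$ rows with consecutive labels $b+1,\dots,b+M\le h+1$. Its *inner thresholds* are $b+1,\dots,b+m$. We call $U$ a *cluster* if each inner threshold $a$ occurs only in column $f_a$, and we then put

$$Z_U=\{\,z_{i,f_a}: i\in U,\ b<a\le b+m\,\}.$$

**Lemma 10.** *Let $U$ be a cluster of a threshold matrix. There is an assignment $\rho$ to all variables of $H_n$ outside $Z_U$, agreeing with the matrix, such that $H_n{\restriction}_\rho$ requires resolution and depth-$d$ Frege refutations of size $2^{n^{\Omega(1)}}$. The implied constant depends only on $d$.*

*Proof.* Make all $\eta_r$ true. Let pointers $1,\dots,h-1$ select exactly the columns $f_a$ with $a\ne b+m$, in increasing order of $a$. This satisfies (5b) and (5d).

Regard the rows in $U$ as the pigeons of $\mathit{PHP}_m$, with holes $b+1,\dots,b+m$. Substitute $\bigvee_{a<a'\le b+m}p_{(i,a')}$ for each $z_{i,f_a}\in Z_U$. If pigeon $i$ sits in exactly one hole $a'$, then row $i$ becomes the threshold row with label $a'$.

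Any two threshold rows satisfy (5a). The selected thresholds cut $[h+1]$ into singletons and the pair $\{b+m,b+M\}$, and the label $b+M$ is no longer used. So two rows violate (5c) only if they are pigeons in the same hole. Each substituted clause therefore follows by case analysis on at most two pigeons, in constant depth and size $m^{O(1)}$. The lemma now follows from Fact 2. ∎

An adversarial encoding could contain a copy of $H_n$, and a symmetry could exchange it with the original. The next lemma rules this out when the cost is small.

**Lemma 11.** *If $\delta$ is small enough and $S\le2^{n^\delta}$, then every symmetry of $\Psi$ maps $E$ onto itself, fixes all $u_{a,j}$ and $\eta_r$, and acts on the matrix as a row permutation belonging to $G(E)$.*

*Proof.* Let $V$ be the set of variables of $H_n$, and let $I$ be $V$ without the inputs. Every clause of $H_n$ mentions a variable in $I$, and no clause of $E$ does. Call a variable *pure* if it occurs in $\Psi$ with only one sign. The pure variables in $V$ are exactly the $\eta_r$, and the variables sharing a clause with $\eta_1$ are exactly those in $V$. Let $\sigma$ be a symmetry of $\Psi$. We ignore signs when applying it to sets of variables.

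*Case 1: $\sigma(w)\in V$ for some $w\in I$.* Then $w$ shares a clause with the pure variable $\sigma^{-1}(\eta_1)$, which therefore lies in $V$ and is some $\eta_r$. All variables sharing a clause with $\eta_r$ lie in $V$, so $\sigma^{-1}(V)\subseteq V$. Hence $\sigma(V)=V$.

It follows that $\sigma$ permutes the $\eta_r$. For each $a$ and $j$, it then permutes the $n$ clauses that contain exactly $\langle a,j\rangle$ padding variables, and so preserves their intersection. Thus $\sigma$ fixes every $u_{a,j}$ and every $\eta_r$, and for each $j$ it permutes the pairs $\{x_i,z_{i,j}\}$. Only the inputs occur in such pairs for more than one $j$, so $\sigma$ acts on the matrix as a row permutation. It therefore maps $H_n$ onto $H_n$ and $E$ onto $E$, as required.

*Case 2: $\sigma(I)\cap V=\emptyset$.* Then $\sigma(H_n)$ and $H_n$ have no clause in common, so $\sigma(H_n)\subseteq E$ and $H_n\subseteq\sigma(E)$.

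Take any threshold matrix that has a cluster, and let $\beta$ be its input assignment. Extend $\beta$ to a solution $\gamma$ of $E$. The assignment $\gamma'=\gamma\circ\sigma^{-1}$ is defined on all variables outside $\sigma(I)$ and satisfies $\sigma(E)$. In particular it satisfies $H_n$, so its input part $\alpha$ violates the cardinality constraint.

Restricting a refutation of $E{\restriction}_\alpha$ by $\gamma'$ gives a resolution refutation of $\sigma(H_n){\restriction}_{\gamma'}$ of size at most $S$. But this formula is a copy of $H_n{\restriction}_\beta$, which contradicts Lemma 10. So this case cannot occur. ∎

### 4.4 Choosing the Clusters

Our plan is to leave only $Z_U$ unassigned, for a cluster $U$ that no lexicographic comparison ever needs to inspect. We do not control the variable order, so we prepare several clusters and show that one of them works. If all of them failed, they would have the following property.

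**Definition 12.** A family of disjoint subsets of $[n]$ is *entangled* by $G\le\mathrm{Sym}(n)$ if it can be listed as $U_1,\dots,U_q$, with points $i_b\in U_b$ and elements $\pi_b\in G$, so that for every $b$

$$\pi_b(i_b)\ne i_b\qquad\text{and}\qquad\pi_b(i_a)\in U_a\ \text{ for all }a\le b.$$

Applying an element of $G$ to the whole family does not affect whether it is entangled.

**Lemma 13.** *If $G\le\mathrm{Sym}(n)$ has thickness at most $M$, then there is a non-empty family of disjoint $M$-element sets, covering at most $n/4$ points, that is not entangled by $G$.*

*Proof.* If $G$ has at least $M$ orbits, take a single set whose points lie in different orbits.

Otherwise some orbit has at least $n/M$ points. In a maximal chain of invariant partitions of this orbit, let $\mathcal B$ be the finest one whose blocks have at least $2M$ points.

*Case 1: $\mathcal B$ has at least $2M^2$ blocks.* Choose a prime $p$ with $M<p\le2M$, and index $Mp$ of the blocks by $[M]\times\mathbb F_p$. For each of the $p^2$ affine functions $f:\mathbb F_p\to\mathbb F_p$, form a set by taking one point from each block $(x,f(x))$ with $x\in[M]$. Each block is used $p\le2M$ times, so the sets can be chosen disjoint. For any two of them, at most one block meets both.

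Suppose that this family is entangled. Since $p^2>Mp$, two points $i_a$ and $i_b$ with $a<b$ lie in the same block $B$. The block $\pi_b(B)$ meets both $U_a$ and $U_b$, so it equals $B$. As $U_b\cap B=\{i_b\}$, we get $\pi_b(i_b)=i_b$, a contradiction.

*Case 2: $\mathcal B$ has fewer than $2M^2$ blocks.* Fix $B\in\mathcal B$. Its sub-blocks have fewer than $2M$ points each, so their number is $r\ge n/(4M^4)\ge M^7/4$. The stabiliser of $B$ induces a primitive group $P$ on them. Put $\ell=M^2$ and $q=\ell^2+1$. By (2), $|P|\le n^{M+\log n}\le2^\ell$.

Choose $q$ disjoint sets $V_1,\dots,V_q$ of $M$ sub-blocks each, uniformly at random. Say that $\pi\in P$ *links* $V_a$ if it maps some member of $V_a$ to a different member. Conditioned on the other sets, this has probability at most $2M^2/r$, because at least $r/2$ sub-blocks remain available. The probability that some $\pi\in P$ links more than $\ell$ sets is therefore at most

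$$2^\ell\,(2qM^2/r)^{\ell+1}<1,$$

since $r\ge4qM^2$. Fix a choice for which this does not happen, and let $U_a$ contain one point from each sub-block in $V_a$.

Suppose that this family is entangled, renumbered as in Definition 12, and let $w_a$ be the sub-block containing $i_a$. Each $\pi_b$ maps a point of $B$ into $B$, and so induces an element of $P$. This element moves $w_b$, and it links $V_a$ whenever it moves $w_a$ with $a\le b$. So it moves at most $\ell$ of $w_1,\dots,w_b$.

Now repeatedly select the largest remaining index $b$, and discard all remaining indices $a$ such that $\pi_b$ moves $w_a$, including $b$ itself. This selects at least $q/\ell>\ell$ indices $b_1<b_2<\cdots$. Each $\pi_{b_j}$ fixes $w_{b_1},\dots,w_{b_{j-1}}$ and moves $w_{b_j}$. The corresponding pointwise stabilisers in $P$ form a strictly decreasing chain, so $|P|\ge2^{\ell+1}$, a contradiction.

In each case the family covers $O(M^5)$ points, which is at most $n/4$. ∎

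### 4.5 Breaking Symmetries After Translation

*Proof of Theorem 9(b).* Choose $\delta$ so small that Lemma 11 applies and, by Theorem 6(a), $G=G(E)$ has thickness at most $M$. Take a family of sets of rows as in Lemma 13. Let $\prec$ be the given variable order.

*Building a matrix.* For each row $i$, let $N_i\subseteq[L]$ be the $n^2$ columns $j$ for which $z_{i,j}$ comes earliest, and let $\tau_i$ be the last of these $n^2$ variables. Since $L=n^3+n$, we can choose $f_1,\dots,f_h$ outside all the $N_i$. Then

$$\tau_i\prec z_{i,f_a}\qquad\text{for all }i\text{ and }a.\tag{7}$$

Label the rows so that each set of the family receives consecutive labels in $[h+1]$. Call a threshold in $[h+1]$ *outer* if it is not inner for any of these sets. Give all columns other than $f_1,\dots,f_h$ outer thresholds, in such a way that every outer threshold occurs in every $N_i$. This is possible because the $N_i$ have pairwise disjoint subsets of size $n$, which can be chosen greedily. We now have a threshold matrix in which all sets of the family are clusters.

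Extend the matrix to a total assignment $\gamma$ that satisfies $E$, and then replace $\gamma$ by its lexicographically least image under the symmetries of $\Psi$. By Lemma 11, the new assignment still satisfies $E$, and its matrix is obtained by permuting the rows by an element of $G$. We carry the labels and clusters along, so the family is still not entangled. Now $\gamma$ is lexicographically at most $\gamma\circ\sigma$ for every symmetry $\sigma$.

*Finding a cluster that is never inspected.* Let $\sigma$ be a symmetry with row permutation $\pi$. A row inside a cluster and a row outside it are separated by an outer threshold, and so differ in some column of each $N_i$. Therefore:

$(*)$ If $\gamma$ and $\gamma\circ\sigma$ agree on all variables up to and including $\tau_i$, then each cluster of the family contains either both or neither of $i$ and $\pi(i)$.

Call a cluster *bad* if it contains a row $i$ for which some symmetry $\sigma$ has $\pi(i)\ne i$ while $\gamma$ and $\gamma\circ\sigma$ agree up to and including $\tau_i$. Suppose that every cluster of the family is bad. Choose such a row and symmetry for each, and list the clusters in increasing order of the corresponding $\tau_i$. By $(*)$, this shows that the family is entangled. Hence some cluster $U$ is not bad.

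We claim that if a symmetry $\sigma$ moves a variable $w$, and $\gamma$ and $\gamma\circ\sigma$ agree on all variables before $w$, then neither $w$ nor $\sigma(w)$ belongs to $Z_U$. Otherwise $w=z_{i,f_a}$, where $\pi(i)\ne i$ and at least one of $i$ and $\pi(i)$ lies in $U$. By (7) and $(*)$ both lie in $U$, which makes $U$ bad.

*The restriction.* Leave $Z_U$ unassigned. Assign the other variables of $H_n$ as in Lemma 10, and the auxiliary variables of $E$ according to $\gamma$. This satisfies $E$. It can differ from $\gamma$ only on the $u_{a,j}$ and $\eta_r$, which are fixed by all symmetries and so occur in no lex-leader clause.

By the claim, for every $\sigma$ all values compared up to and including the first disagreement between $\gamma$ and $\gamma\circ\sigma$ are assigned. If there is no disagreement, all compared values are assigned. As observed in Section 2, we can therefore set the variables $y_j$ for $\sigma$ so as to satisfy all of its lex-leader clauses.

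What remains is $H_n{\restriction}_\rho$. The bound follows from Lemma 10, after decreasing $\delta$ if necessary. ∎

## 5. Conclusion

We have shown that lex-leader symmetry breaking on a CNF translation can be exponentially weaker than on the pseudo-Boolean original, for every encoding of polynomial cost and every variable order. The ability of the dominance rule to work before translation thus gives a resolution-based solver power that no such encoding can restore.

The results have limits. The formulas are designed for the proof, the exponent $\delta$ is small, and the translation leaves the existing clauses unchanged. The lower bounds apply to resolution and bounded-depth Frege, and say nothing about the size of *DRAT* or *VeriPB* certificates. The slot encoding from the introduction shows that cost cannot be replaced by size in Theorem 6(a), and Theorem 9(b) makes no claim about encodings of that kind.

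It would be interesting to determine the cost of retaining a group of thickness $t$ more precisely, as our bounds place it between $2^{t^{\Omega(1)}}$ and $n^{O(t+\log n)}$. Also, the dominance rule permits preorders other than the lexicographic one. We do not know whether the separation persists when the symmetries of the CNF formula may be broken with respect to any preorder that has a small pseudo-Boolean description.

## References

Anders, M., Bogaerts, B., Bogø, B., Gontier, A., Koops, W., McCreesh, C., Myreen, M. O., Nordström, J., Oertel, A., Rebola-Pardo, A., & Tan, Y. K. (2025). Faster certified symmetry breaking using orders with auxiliary variables. arXiv:2511.16637.

Anders, M., Brenner, S., & Rattan, G. (2024). The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419.

Anderson, M., & Dawar, A. (2017). On symmetric circuits and fixed-point logics. *Theory of Computing Systems, 60*.

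Babai, L. (2016). Graph isomorphism in quasipolynomial time. arXiv:1512.03547, version 2.

Bailleux, O., & Boufkhad, Y. (2003). Efficient CNF encoding of Boolean cardinality constraints. In *Proc. CP 2003*.

Bessiere, C., Katsirelos, G., Narodytska, N., & Walsh, T. (2009). Circuit complexity and decompositions of global constraints. In *Proc. IJCAI 2009*.

Bogaerts, B., Gocht, S., McCreesh, C., & Nordström, J. (2023). Certified dominance and symmetry breaking for combinatorial optimisation. *Journal of Artificial Intelligence Research, 77*, 1539–1589.

Crawford, J., Ginsberg, M., Luks, E., & Roy, A. (1996). Symmetry-breaking predicates for search problems. In *Proc. KR 1996*.

Dawar, A., & Wilsenach, G. (2021). Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986.

Denenberg, L., Gurevich, Y., & Shelah, S. (1986). Definability by constant-depth polynomial-size circuits. *Information and Control, 70*.

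Devriendt, J., Bogaerts, B., Bruynooghe, M., & Denecker, M. (2016). Improved static symmetry breaking for SAT. In *Proc. SAT 2016*.

Dixon, J. D., & Mortimer, B. (1996). *Permutation Groups*. Springer.

Gocht, S., Martins, R., Nordström, J., & Oertel, A. (2022). Certified CNF translations for pseudo-Boolean solving. In *Proc. SAT 2022*.

Kołodziejczyk, L. A., & Thapen, N. (2024). The strength of the dominance rule. arXiv:2406.13657.

Krajíček, J., Pudlák, P., & Woods, A. (1995). An exponential lower bound to the size of bounded depth Frege proofs of the pigeonhole principle. *Random Structures & Algorithms, 7*.

Maróti, A. (2002). On the orders of primitive groups. *Journal of Algebra, 258*.

Pitassi, T., Beame, P., & Impagliazzo, R. (1993). Exponential lower bounds for the pigeonhole principle. *Computational Complexity, 3*.

Raz, R., & McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica, 19*.

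Sinz, C. (2005). Towards an optimal CNF encoding of Boolean cardinality constraints. In *Proc. CP 2005*.

Szeider, S. (2005). The complexity of resolution with generalized symmetry rules. *Theory of Computing Systems, 38*.

Urquhart, A. (1999). The symmetry rule in propositional logic. *Discrete Applied Mathematics, 96–97*.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*.
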